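# A Perron–Frobenius Theorem for the Maximum Directed Information of Unifilar Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $nC_n$ be the maximum directed information over $n$ uses of a channel with feedback, and let $C$ be the feedback capacity. Naiss and Permuter computed $C_n$ by an extension of the Blahut–Arimoto algorithm and proposed $(n+1)C_{n+1}-nC_n$ as an estimator of $C$. We prove that $nC_n=nC+b_{n\bmod p}+o(1)$ for every strongly connected unifilar finite state channel with known initial state and output feedback of any fixed delay. For unit delay and at most $N$ states one can take $p=\mathrm{lcm}(1,\dots,N)$, and no smaller $p$ serves all such channels. Thus the estimator can diverge, but the difference quotient at lag $p$ converges throughout this class. If the delay is one and the state graph is also aperiodic, value iteration converges uniformly along residue classes, and the capacity-achieving stationary output process is unique and mixing. With unit delay, the original estimator converges for the Ising channel and for the trapdoor channel with any number of cells.

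**Index Terms**—Bellman equation, directed information, feedback capacity, Ising channel, Perron–Frobenius theorem, trapdoor channel, unifilar channels, value iteration.

## I. Introduction

Shannon [1] defined the capacity $C$ of a noiseless channel with memory as the growth rate of the number of words it can carry. When the words are the paths leaving a vertex of a strongly connected graph, the Perron–Frobenius theorem says more: the logarithm of their number is $nC$, plus a periodic sequence, plus a vanishing remainder. In this paper we prove the same expansion for noisy, strongly connected unifilar channels with feedback.

When the output is fed back with delay $d$, the logarithm of the number of words is replaced by the maximum of Massey's directed information [2],
$$nC_n=\max_{r(x^n\|y^{n-d})}I(X^n\to Y^n).\tag{1}$$
For a strongly connected unifilar channel, $C_n$ tends to the feedback capacity $C$, and the arguments of [3]–[5] give $nC_n=nC+O(1)$. To our knowledge, nothing sharper was known for this class.

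Naiss and Permuter [6] extended the Blahut–Arimoto algorithm to compute (1). The cost is exponential in $n$, so the $O(1)$ term determines what can be learned from the computation. For the trapdoor channel, whose feedback capacity is $0.694242$ bits, they obtained $C_{12}=0.670653$, but $12C_{12}-11C_{11}=0.694229$. They then used such differences to estimate the capacities of the Ising channel and of trapdoor channels with more cells. Their justification [6, Lemma 6] applies to one fixed input process. The maximizer in (1) changes with $n$, however, so the convergence of the estimator remained unproved.

The sequence $nC_n$ is produced by value iteration in a dynamic program whose state is the decoder's belief about the channel state [4], [7], [8]. Value iteration is asymptotically periodic for finite Markov decision processes, as shown by Schweitzer and Federgruen [9]. Akian and Gaubert [10] proved the same for convex monotone homogeneous maps of $\mathbb R^N$ that have an eigenvector. Here the beliefs form a continuum, and chains started from different beliefs need never meet. Compactness gives only an almost periodic limit, which could contain irrational frequencies.

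Our solution has three steps. First, we show that the optimal output process is unique and mixing, so any persistent oscillation is hidden from the decoder. Second, we use gradients of the value functions to divide the channel states into classes, and show that a hidden oscillation can only permute these classes. Third, a maximum principle carries the periodicity from stationary optimal schemes to all beliefs.

Let us describe the related work. Chen and Berger [11] obtained a finite dynamic program when the state is known at both ends. Bellman's equation was solved explicitly for the two-cell trapdoor channel [4] and the Ising channel [12]. Sabag, Permuter and Pfister [13] gave single-letter bounds, and [14] is a recent survey. Chen and Sakai [15] showed that the capacity of the $M$-cell trapdoor channel has order $M^{-2/3}$. These results concern the leading term $nC$.

Several of our tools have earlier sources. The use of recurrent limits and a maximum principle follows [9] and weak KAM theory [16]. Our class of value functions expresses the smoothness relative to entropy that underlies the Blahut–Arimoto algorithm [17]. Lemma 1(d) is a version of Kemperman's inequality [18]. Theorem 2 is a noisy counterpart of Parry's theorem [19], and uses gluing at bounded cost, as Bowen [20] does. Hidden classes permuted by the observations appear in Kaijser's example in filtering [21].

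Section II sets up the dynamic program, and Section III states the results. Section IV derives the two main theorems. Section V treats examples and counterexamples. The Appendix covers periodic graphs and longer delays.

## II. Preliminaries

### A. Unifilar channels and directed information

All alphabets are finite and logarithms are natural. We write $\|\cdot\|$ for the supremum norm and $\delta_s$ for the point mass at $s$.

A unifilar channel in state $S_t$ with input $X_t$ emits $Y_t\sim W(\cdot|S_t,X_t)$ and moves to $S_{t+1}=f(S_t,X_t,Y_t)$. The initial state $s_1$ is fixed and known at both ends. The *state graph* has an edge $s\to f(s,x,y)$ whenever $W(y|s,x)>0$. The channel is *connected* if this graph is strongly connected, and *primitive* if it is also aperiodic.

With $c(s,x)=H(W(\cdot|s,x))$, the directed information is
$$I(X^n\to Y^n)=\sum_{t=1}^nI(X^t;Y_t|Y^{t-1})=H(Y^n)-\sum_{t=1}^n\mathbb E\,c(S_t,X_t).$$
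The maximum in (1) is over $r(x^n\|y^{n-d})=\prod_t r(x_t|x^{t-1},y^{t-d})$.

### B. The dynamic program

Let $d=1$. We recall the formulation of [4]. A *belief* $z$ is a probability mass function (PMF) on $\mathcal S$, and an *action* $u$ is a PMF on $\mathcal S\times\mathcal X$. An action has a state marginal $z_u$ and an output PMF $q_u$. When $q_u(y)>0$, it also has a posterior $z_{u,y}$ of the next state. Both $q_u(y)$ and $q_u(y)z_{u,y}$ are linear in $u$. Define
$$g(u)=H(q_u)-\langle u,c\rangle,\qquad J_V(u)=g(u)+\sum_yq_u(y)V(z_{u,y}),\qquad TV(z)=\max_{u:\,z_u=z}J_V(u).$$
The operator $T$ is monotone and commutes with adding constants. Hence $\|TV-TV'\|\le\|V-V'\|$.

A *plan* of length $n$ from $z$ is a law $P$ of $(S_1,X^n,Y^n)$ in which $S_1\sim z$, and $Y_t$ has law $W(\cdot|S_t,X_t)$ given $(S_1,X^t,Y^{t-1})$. Mixtures of plans are plans. The actions of a plan are $u_t=P_{S_t,X_t|Y^{t-1}}$. Conversely, actions chosen as functions of past outputs, with $z_{u_{t+1}}=z_{u_t,Y_t}$, define a plan. The value of a plan is
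$$J_V(P)=H(Y^n)-\sum_{t=1}^n\mathbb E\,c(S_t,X_t)+\mathbb E\,V(P_{S_{n+1}|Y^n}).$$
The first two terms add up to $\sum_t\mathbb E\,g(u_t)$. Backward induction therefore gives $T^nV(z)=\max_PJ_V(P)$, and $nC_n=T^n0(\delta_{s_1})$.

We work with the class
$$\mathcal V=\{V:\ V\text{ and }H-V\text{ are real concave functions of the belief}\},$$
which contains $V=0$.

## III. Description of the Results

**Theorem 1.** Consider a connected unifilar channel with feedback delay $d\ge1$. Let $N=|\mathcal S||\mathcal X|^{d-1}$ and $p=\mathrm{lcm}(1,\dots,N)$.

(a) There are real numbers $b_0,\dots,b_{p-1}$ such that
$$nC_n=nC+b_{n\bmod p}+o(1).$$

(b) If the channel is primitive and $d=1$, then for every $V\in\mathcal V$ the functions $T^nV-nC$ converge uniformly along each residue class modulo $p$.

Part (a) gives two estimators of the capacity:
$$\frac{(n+p)C_{n+p}-nC_n}{p}\to C,\qquad 2C_{2n}-C_n=C+o(1/n)\quad\text{for }p\mid n.$$

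**Theorem 2.** For a primitive unifilar channel with $d=1$, there is a stationary law $Q^*$ on $\mathcal Y^{\mathbb Z}$ with the following property. For every sequence of input PMFs with $\frac1nI(X^n\to Y^n)\to C$, the expected frequency of each word $w$ in $Y^n$ tends to $Q^*(w)$. The law $Q^*$ is mixing, and under it $I(Y_{-\infty}^0;Y_1^\infty)\le\log|\mathcal S|$.

The next theorem gives cases in which the estimator of [6] needs no correction.

**Theorem 3.** Let $d=1$, and let the channel be primitive, unifilar, and of one of the following kinds.

(a) The rows $W(\cdot|s,x)$ are linearly independent. This holds for almost every $W$ when $|\mathcal Y|\ge|\mathcal S||\mathcal X|$.

(b) It is the trapdoor channel with $M\ge2$ cells.

(c) It is the Ising channel.

(d) Some output word can occur, and all paths that emit it end in the same state.

Then Bellman's equation $Th=h+C$ has a solution in $\mathcal V$, unique in $\mathcal V$ up to an additive constant. For every $V\in\mathcal V$, the functions $T^nV-nC$ converge uniformly to a solution. In particular, $(n+1)C_{n+1}-nC_n\to C$. In case (d) the convergence is exponentially fast.

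Finally, the period in Theorem 1 is optimal for $d=1$, and no fixed negative power of $n$ bounds the remainder for all channels.

**Theorem 4.** Let $d=1$. Each of the following occurs for a primitive unifilar channel with all $W(y|s,x)>0$.

(a) For any given $j\ge2$, the channel has $j$ states and $nC_n=nC-\mathbf 1\{j\nmid n\}$.

(b) For any given $\alpha\in(0,1)$, the channel has three states and $nC_n-nC\to0$, but $|(n+1)C_{n+1}-nC_n-C|\ge\frac12n^{-\alpha}$ for all large $n$.

## IV. Derivation of Theorems 1 and 2

Throughout this section $d=1$ and the channel is primitive. Lemma 1 needs only connectedness.

Lemmas 1 and 2 collect the basic estimates. Lemma 3 compares optimal plans and yields Theorem 2. Lemmas 4 and 5 show that certain gradients are conserved along optimal schemes. Lemmas 6–8 turn this into periodicity on those schemes, and Lemma 9 is the maximum principle that completes the proof.

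### A. Basic estimates

**Lemma 1.** Let $V\in\mathcal V$.

(a) If $z,z'$ have total variation distance $\theta$, then $|V(z)-V(z')|\le2\theta\|V\|+H(\theta,1-\theta)$.

(b) If $P$ is a mixture of plans $P_L$ over a random label $L$, then
$$I(L;Y^n)\le J_V(P)-\mathbb E\,J_V(P_L)\le I(L;Y^n,S_{n+1}).$$

(c) $TV\in\mathcal V$.

(d) If $P$ attains $T^nV(z)$ and $P'$ is any plan of length $n$ from $z$, then $D(P'_{Y^n}\|P_{Y^n})\le J_V(P)-J_V(P')$.

(e) $\|T^nV-nC\|\le K+\|V\|$, where $K$ depends only on the channel.

*Proof.* For a random belief $z_L$ and $S\sim z_L$, the definition of $\mathcal V$ gives
$$0\le V(\mathbb E z_L)-\mathbb E\,V(z_L)\le I(L;S).\tag{2}$$
In particular, $V$ is bounded. For (a), write $z=(1-\theta)z_0+\theta z_1$ and $z'=(1-\theta)z_0+\theta z_1'$, and apply (2) to both.

The difference in (b) equals
$$I(L;Y^n)+\mathbb E\big[V(P_{S_{n+1}|Y^n})-V(P_{S_{n+1}|Y^n,L})\big].$$
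By (2), the last term lies between $0$ and $I(L;S_{n+1}|Y^n)$.

Concavity of $TV$ follows from (b). Next, let $u$ be optimal at $z=\mathbb Ez_L$, and put $u_L(s,x)=z_L(s)u(x|s)$. By (b) and data processing,
$$TV(z)-\mathbb E\,TV(z_L)\le I(L;Y_1,S_2)\le I(L;S_1).$$
Thus $H-TV$ is concave, which proves (c).

For (d), apply (b) to $(1-\theta)P+\theta P'$. Optimality of $P$ gives
$$\theta\big(J_V(P)-J_V(P')\big)\ge I(L;Y^n)\ge\theta D\big(P'_{Y^n}\|(1-\theta)P_{Y^n}+\theta P'_{Y^n}\big).$$
Divide by $\theta$ and let $\theta\to0$.

For (e), we follow [4, Lemma 2]. Put $V_n=T^n0$, so that $0\le V_{n+1}-V_n\le\log|\mathcal Y|$. From any state $s$, a deterministic policy reaches any $s'$ at a time $\tau$ of finite mean, and its beliefs remain point masses. Hence
$$V_n(\delta_s)\ge\mathbb E\,V_{(n-\tau)^+}(\delta_{s'})\ge V_n(\delta_{s'})-\mathbb E\tau\log|\mathcal Y|.$$
With (2), this gives $\max V_n-\min V_n\le K$. Since $\max V_n$ is subadditive and $\min V_n$ is superadditive, $\min V_n\le nC\le\max V_n$. Finally, $\|T^nV-V_n\|\le\|V\|$. ∎

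An *orbit* is a sequence $U_n\in\mathcal V$, $n\ge0$, with $U_{n+1}=TU_n-C$. It is *recurrent* along $\tau_j\to\infty$ if $U_{\tau_j}\to U_0$ uniformly. In that case $U_{n+\tau_j}\to U_n$ for every $n$.

By Lemma 1, every orbit $(V_n)$ is bounded and equicontinuous. It therefore has a limit point $U_0=\lim V_{n_j}\in\mathcal V$, where we may assume $\tau_j=n_{j+1}-n_j\to\infty$. The orbit of $U_0$ is recurrent, because
$$\|U_{\tau_j}-U_0\|\le\|U_0-V_{n_j}\|+\|V_{n_{j+1}}-U_0\|.$$
We will often use the fact that a monotone real sequence $m_n$ with $m_{\tau_j}\to m_0$ is constant.

### B. Stationary schemes

A *scheme* is a stationary process $(u_t,Y_t)_{t\in\mathbb Z}$ of actions and outputs such that, with $z_t=z_{u_t}$,
$$\Pr(Y_t=y\mid u_{-\infty}^t,Y_{-\infty}^{t-1})=q_{u_t}(y),\qquad z_{t+1}=z_{u_t,Y_t}.\tag{3}$$
Stationarity gives
$$\mathbb E\,TV(z_t)\ge\mathbb E\,J_V(u_t)=\mathbb E\,g(u_t)+\mathbb E\,V(z_t).\tag{4}$$
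Iterating (4) shows that $\mathbb E\,g(u_t)\le C$. The scheme is *optimal* if equality holds.

Put $\mathcal F_t=\sigma(Y_{-\infty}^{t-1})$ and $\bar u_t=\mathbb E[u_t|\mathcal F_t]$. Let $\bar z_t$ and $q_t$ be the state marginal and the output PMF of $\bar u_t$. Statements about schemes hold almost surely.

**Lemma 2.**

(a) Let $P_n$ be plans of length $n$ with $J_0(P_n)/n\to C$. View their actions and outputs from a uniformly random time. These processes have a weak limit point, and every limit point is an optimal scheme.

(b) Mixtures of optimal schemes are optimal schemes, and so is almost every ergodic component of one.

(c) For an optimal scheme, $(\bar u_t,Y_t)$ is also an optimal scheme, and $q_{u_t}=q_t$. Moreover, $u_{-\infty}^t$ and $Y_t^\infty$ are conditionally independent given $\mathcal F_t$.

(d) For an optimal scheme and a recurrent orbit $(U_n)$, the action $u_t$ attains $TU_n(z_t)$ for every $n$.

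*Proof.* The path space is compact, and random time shifts make every limit point stationary. The first condition in (3) says that $\mathbf 1\{Y_t=y\}-q_{u_t}(y)$ is orthogonal to all continuous functions of finitely many conditioning variables. The second, multiplied by $q_{u_t}(Y_t)$, defines a closed set. Both conditions pass to weak limits, and $g$ is continuous. This proves (a).

Both conditions also pass to mixtures. They pass to ergodic components because invariant events are measurable with respect to the past, up to null sets. No component has mean reward above $C$, so (b) follows.

For (c), Bayes' rule and linearity give
$$\mathbb E[z_{t+1}|\mathcal F_t,Y_t=y]=\frac{\mathbb E[q_{u_t}(y)z_{u_t,y}|\mathcal F_t]}{q_t(y)}=z_{\bar u_t,y}.$$
Thus $(\bar u_t,Y_t)$ is a scheme. Its mean reward is $C+\mathbb E\,D(q_{u_t}\|q_t)$, which cannot exceed $C$. Hence $q_{u_t}=q_t$. For $k\ge t$, the law of $Y_k$ given $u_{-\infty}^t$ and $\mathcal F_k$ is then $q_k$, which proves the conditional independence.

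For (d), the quantity $TU_n(z_t)-J_{U_n}(u_t)$ is nonnegative. By (4), its mean is $\mathbb E\,U_{n+1}(z_t)-\mathbb E\,U_n(z_t)$. So $\mathbb E\,U_n(z_t)$ is monotone in $n$, and it is constant by recurrence. ∎

### C. The optimal output process

By primitivity, there are $m$ and $\gamma\in(0,1)$ such that, from any belief, $m$ independent uniform inputs give every state probability at least $\gamma$.

**Lemma 3.** Let $V\in\mathcal V$, and let $P$ attain $T^{m+n}V(z)$. Let $P'$ be a plan of length $n$, from any belief, with $J_0(P')\ge nC-\rho$, where $\rho\ge0$. Then for every $A\subseteq\mathcal Y^n$ with $P'(Y^n\in A)>0$,
$$P(Y_{m+1}^{m+n}\in A)\ge\exp\left(-\frac{K_1+2\|V\|+\rho}{\gamma\,P'(Y^n\in A)}\right),$$
where $K_1$ depends only on the channel.

*Proof.* We construct a competing plan $\tilde P$ from $z$. It begins with $m$ uniform inputs. The law of $S_{m+1}$ can then be written as $\gamma z'+(1-\gamma)z''$, where $z'$ is the initial belief of $P'$. The encoder, which knows $S_{m+1}$, draws a label $L$ that realizes this mixture. According to the label, it follows either $P'$ or a plan attaining $T^n0(z'')$.

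Since $H(Y^{m+n})\ge H(Y_{m+1}^{m+n}|L)$, Lemma 1(e) gives
$$J_V(\tilde P)\ge nC-\rho-K-m\log|\mathcal Y|-\|V\|.$$
Also $J_V(P)\le(m+n)C+K+\|V\|$. By Lemma 1(d), the divergence between the two output laws is at most $2\|V\|+\rho$ plus a constant of the channel.

Let $E=\{Y_{m+1}^{m+n}\in A\}$. By data processing, the same divergence is at least $\tilde P(E)\log(1/P(E))-\log2$. Since $\tilde P(E)\ge\gamma P'(Y^n\in A)$, the lemma follows. ∎

*Proof of Theorem 2.* Take two optimal schemes with output laws $Q$ and $Q'$. By Lemma 2(c), we may assume that their actions are functions of past outputs. Fix a recurrent orbit $(U_n)$.

Given the past $\omega=Y_{-\infty}^0$, the first scheme defines a plan $P_\omega$ of any length from $z_1$. By Lemma 2(d), this plan is optimal for the terminal function $U_0$. Mixing the corresponding plans of the second scheme over its past gives a plan $P'$ with output law $Q'$. By Lemma 1(b), $J_0(P')\ge nC$.

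Lemma 3 and stationarity now give a constant $K_2$ such that
$$Q(A|\mathcal F_t)\ge\exp\big(-K_2/Q'(A)\big)\tag{5}$$
for every cylinder $A\in\sigma(Y_{t+m}^\infty)$. For each fixed past, we may approximate under both measures. Thus (5) holds for all $A\in\sigma(Y_{t+m}^\infty)$.

Let $A$ be a future tail event with $Q'(A)>0$. Then (5) holds for every $t$, and Lévy's zero–one law forces $Q(A)=1$. Taking $Q'=Q$ shows that every optimal output law has trivial tail, and hence is mixing. Taking $A$ to be the event that all forward word frequencies are those of $Q'$ shows that $Q=Q'$. Call this law $Q^*$. The assertion about word frequencies follows from Lemma 2(a).

Finally, apply Lemma 1(b) to the mixture of the plans $P_\omega$. With (2), this gives
$$I(Y_{-\infty}^0;Y_1^n)\le U_n(\mathbb Ez_1)-\mathbb E\,U_n(z_1)\le\log|\mathcal S|.$$
Letting $n\to\infty$ completes the proof. ∎

### D. Gradients along optimal schemes

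**Lemma 4.** For $V\in\mathcal V$ and a belief $z$, there is a unique vector $\nabla V(z)=(\partial_sV(z))_{s\in\operatorname{supp}z}$ such that
$$0\le\langle z',\nabla V(z)\rangle-V(z')\le D(z'\|z)\qquad\text{for all }z'\ll z.\tag{6}$$
It satisfies $|\partial_sV(z)|\le\|V\|-\log z(s)$. It is continuous in $(V,z)$ when the support of $z$ is fixed. If $u$ attains $TV(z)$ and $u(s,x)>0$, then
$$\partial_sTV(z)=\sum_yW(y|s,x)\left[\log\frac{W(y|s,x)}{q_u(y)}+\partial_{f(s,x,y)}V(z_{u,y})\right].\tag{7}$$

*Proof.* The belief $z$ lies in the relative interior of its face. There, both $V$ and $H-V$ have supporting linear functions at $z$. Their sum supports $H$, so it equals $z'\mapsto\langle z',-\log z\rangle$. This shows that each is unique, and that the two nonnegative gaps add up to $D(z'\|z)$. Thus (6) holds. Taking $z'=\delta_s$ gives the bound, and the bound together with uniqueness gives continuity.

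Let $\Gamma(s,x)$ be the right side of (7). For $u'\ll u$,
$$\langle u',\Gamma\rangle-J_V(u')=D(q_{u'}\|q_u)+\sum_yq_{u'}(y)\big[\langle z_{u',y},\nabla V(z_{u,y})\rangle-V(z_{u',y})\big].$$
By (6), the chain rule and data processing, this is at most $D(u'\|u)$. Moreover, $J_V(u')\le TV(z_{u'})\le\langle z_{u'},\nabla TV(z)\rangle$. Hence
$$\sum_{s,x}u'(s,x)\big[\Gamma(s,x)-\partial_sTV(z)\big]\le D(u'\|u),$$
with equality at $u'=u$. The left side is linear, and the right side vanishes to second order at $u$. So the left side vanishes on the face of $u$, which is (7). ∎

For the rest of this section, let $(U_n)$ and $(U'_n)$ be two orbits that are recurrent along the same times $\tau_j$. Put
$$\Delta_n=U'_n-U_n,\qquad\nabla\Delta_n=\nabla U'_n-\nabla U_n,\qquad\Phi(z)=(\Delta_n(z))_{n\ge0}\in\ell^\infty.$$
By equicontinuity, $\Phi$ is continuous. Let $\sigma$ denote the left shift on $\ell^\infty$.

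**Lemma 5.** Every optimal scheme satisfies $\Phi(z_{t+1})=\sigma\Phi(z_t)$. Moreover, whenever $u_t(s,x)W(y|s,x)>0$,
$$\partial_s\Delta_{n+1}(z_t)=\partial_{f(s,x,y)}\Delta_n(z_{u_t,y})\qquad\text{for all }n.\tag{8}$$

*Proof.* By Lemma 2(d), $u_t$ is optimal for both $U_n$ and $U'_n$. Subtracting the two instances of (7) gives
$$\partial_s\Delta_{n+1}(z_t)=\sum_yW(y|s,x)\,\partial_{f(s,x,y)}\Delta_n(z_{u_t,y}).$$
Define
$$m_n=\mathbb E\sum_sz_t(s)\big(\partial_s\Delta_n(z_t)\big)^2.$$
Draw $(s,x,y)$ from $u_tW$. By stationarity, the pairs $(z_{u_t,y},f(s,x,y))$ and $(z_t,s)$ have the same law. Therefore $m_n-m_{n+1}$ is the mean square difference between the two sides of (8).

By Lemma 4 and dominated convergence, $m_{\tau_j}\to m_0$. The monotone sequence $m_n$ is thus constant, which proves (8).

Lemma 2(d) also gives $\Delta_{n+1}(z_t)=\sum_yq_{u_t}(y)\Delta_n(z_{u_t,y})$. The same argument, applied to $\mathbb E\,\Delta_n(z_t)^2$, shows that $\Delta_{n+1}(z_t)=\Delta_n(z_{t+1})$. ∎

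### E. Invariant partitions

Fix an optimal scheme and let $\Sigma_t=\operatorname{supp}\bar z_t$. The image of $B\subseteq\Sigma_t$ under the output $y$ is
$$B^y=\{f(s,x,y):\ s\in B,\ \bar u_t(s,x)W(y|s,x)>0\}.$$
In particular, $\Sigma_t^{Y_t}=\Sigma_{t+1}$.

An *invariant partition* is a sequence of partitions $\Pi_t$ of $\Sigma_t$, given by a fixed measurable function of $Y_{-\infty}^{t-1}$, such that $B\mapsto B^{Y_t}$ is a bijection from $\Pi_t$ onto $\Pi_{t+1}$. For every $y$ with $q_t(y)>0$, the images $B^y$ of the classes are then nonempty and disjoint. By Theorem 2, the number $k\le|\mathcal S|$ of classes is deterministic.

The next lemma says that the output carries no information about the class.

**Lemma 6.** For an invariant partition and each $B\in\Pi_t$, we have $z_{t+1}(B^{Y_t})=z_t(B)$, and
$$\frac1{\bar z_t(B)}\sum_{s\in B,\,x}\bar u_t(s,x)W(\cdot|s,x)=q_t.\tag{9}$$

*Proof.* The images are disjoint and $u_t\ll\bar u_t$. Hence, for $q_t(y)>0$,
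$$q_t(y)\,z_{u_t,y}(B^y)=\sum_{s\in B,\,x}u_t(s,x)W(y|s,x).$$
Summing over $y$ shows that $z_t(B)$ is the $q_t$-average of $z_{u_t,y}(B^y)$. By stationarity, $\mathbb E\sum_{B\in\Pi_t}z_t(B)^2$ does not depend on $t$. Jensen's inequality is therefore tight, and $z_{u_t,y}(B^y)=z_t(B)$. The same computation for the scheme $(\bar u_t,Y_t)$ gives (9). ∎

Order the classes by their least elements, and let $\mu_t=(z_t(B))_{B\in\Pi_t}\in\mathbb R^k$ be the vector of their masses. Let $(u'_t)$ be a conditionally independent copy of $(u_t)$ given the whole output process, with beliefs $z'_t$ and masses $\mu'_t$. By Lemma 2(c), the two action histories up to time $t$ are conditionally i.i.d. given $\mathcal F_t$, and together they are conditionally independent of $Y_t^\infty$.

**Lemma 7.** There is an invariant partition for which $\mu_t=\mu'_t$ implies $\Phi(z_t)=\Phi(z'_t)$.

*Proof.* For $\alpha,\beta\ge0$ with $\alpha+\beta<1$, define
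$$u_t^{\alpha\beta}=\alpha u_t+\beta u'_t+(1-\alpha-\beta)\bar u_t,$$
with state marginal $z_t^{\alpha\beta}$. All three actions on the right have output PMF $q_t$. On such actions, both $g(u)$ and $z_{u,y}$ are affine in $u$. Thus $(u_t^{\alpha\beta},Y_t)$ is an optimal scheme. Its actions have the same support as $\bar u_t$.

For $s\in\Sigma_t$, let $\xi_t(s)$ be the array of numbers $\partial_s\Delta_n(z_t^{\alpha\beta})$, indexed by $n\ge0$ and rational $\alpha,\beta$. Define $\Pi_t$ by the equivalence relation
$$s\sim_ts'\iff\Pr\big(\xi_t(s)=\xi_t(s')\mid\mathcal F_t\big)=1.$$
By recurrence and Lemma 4, two arrays are equal as soon as their entries with $n\ge1$ are equal.

Suppose that $s_+\in\{s\}^{Y_t}$ and $s'_+\in\{s'\}^{Y_t}$. By (8), $\xi_t(s)=\xi_t(s')$ if and only if $\xi_{t+1}(s_+)=\xi_{t+1}(s'_+)$. The first event has the same conditional probability given $\mathcal F_{t+1}$ as given $\mathcal F_t$. Consequently,
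$$s\sim_ts'\iff s_+\sim_{t+1}s'_+.$$
So distinct classes have disjoint images, and the nonempty images are exactly the classes of $\Pi_{t+1}$. The number of classes cannot increase. It is stationary, so it cannot decrease either. Hence $(\Pi_t)$ is an invariant partition.

Now suppose that $\mu_t=\mu'_t$, and fix a rational $\theta\in(0,1)$. Along the segment $\alpha+\beta=\theta$, the derivative of $\Delta_n(z_t^{\alpha\beta})$ with respect to $\alpha$ is
$$\langle z_t-z'_t,\nabla\Delta_n(z_t^{\alpha\beta})\rangle.$$
At rational points the gradient is constant on each class, so this derivative is zero. By continuity it is zero on the whole segment. Therefore
$$\Delta_n\big(\theta z_t+(1-\theta)\bar z_t\big)=\Delta_n\big(\theta z'_t+(1-\theta)\bar z_t\big).$$
Let $\theta\to1$. ∎

### F. Periodicity

Recall that $p=\mathrm{lcm}(1,\dots,|\mathcal S|)$.

**Lemma 8.** Every ergodic optimal scheme satisfies $\sigma^p\Phi(z_t)=\Phi(z_t)$.

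*Proof.* Use the partition of Lemma 7. By Lemma 6, $\mu_{t+1}=\pi_t\mu_t$ for an $\mathcal F_{t+1}$-measurable permutation $\pi_t$ of the $k$ coordinates. By ergodicity, $\mu_t$ is always a rearrangement of one deterministic vector, so it takes finitely many values.

Lemma 7 then shows that $\mathcal F_t$ and $\mu_t$ determine $\Phi(z_t)$. Thus the conditional law of $(\mu_t,\Phi(z_t))$ given $\mathcal F_t$ has a finite support $G_t$, and distinct points of $G_t$ have distinct first components.

Let permutations act on the first component and $\sigma$ on the second. These actions commute. Conditioning also on $Y_t$ does not change the law of $(\mu_t,\Phi(z_t))$, so Lemma 5 gives
$$G_{t+1}=\pi_t\,\sigma\,G_t.\tag{10}$$

For finite sets $G,G'$, let $\operatorname{dist}(G,G')$ be the minimum, over permutations $\pi$, of the Hausdorff distance between $\pi G$ and $G'$. Let $\tilde G_t$ be obtained from an independent copy $\tilde Y$ of the output process. By (10), $\operatorname{dist}(G_t,\tilde G_t)$ is nonincreasing in $t$. By stationarity, it is constant in $t$. Theorem 2 says that $Y$ is mixing, so $(Y,\tilde Y)$ is ergodic and this constant is deterministic.

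The range of $\Phi$ is compact, so the sets $G_t$ lie in a separable space. Two i.i.d. elements of such a space are within any given positive distance with positive probability. The constant is therefore zero. Hence there is a deterministic finite set $G$ such that every $G_t$ is a permutation of $G$.

By (10), $\sigma G=\pi G$ for some permutation $\pi$ of $k\le|\mathcal S|$ objects. Thus $\sigma^pG=\pi^pG=G$. The map $\sigma^p$ preserves first components, and these distinguish the points of $G$. So it fixes every point of $G$. ∎

**Lemma 9.** The number $\eta=\max_z\Delta_n(z)$ does not depend on $n$. There is an ergodic optimal scheme with $\sup_n\Delta_n(z_t)=\eta$.

*Proof.* The maxima are nonincreasing in $n$, and hence constant by recurrence. Let $z$ maximize $\Delta_n$, and let $u$ attain $TU'_{n-1}(z)$. Then
$$\eta=J_{U'_{n-1}}(u)-TU_{n-1}(z)\le\sum_yq_u(y)\Delta_{n-1}(z_{u,y})\le\eta.$$
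So every possible next belief maximizes $\Delta_{n-1}$.

Continuing gives a plan of length $n$, with total reward $nC+O(1)$, whose beliefs lie in $\{z:\sup_k\Delta_k(z)=\eta\}$. This set is closed because $\Phi$ is continuous. Now apply Lemma 2(a) and (b). ∎

*Proof of Theorem 1(b).* Put $V_n=T^nV-nC$, and let $(U_n)$ be the recurrent orbit of a limit point $U_0=\lim V_{n_j}$. Take $U'_n=U_{n+p}$. On the scheme of Lemma 9, Lemma 8 gives
$$i\,\Delta_n(z_t)=U_{n+ip}(z_t)-U_n(z_t)\qquad\text{for every }i\ge1.$$
The right side is bounded, so $\Delta_n(z_t)=0$ for all $n$. Hence $\eta=0$, and $U_0\ge U_p\ge U_{2p}\ge\cdots$ at every belief.

On the other hand, $\|U_{p\tau_j}-U_0\|\le p\|U_{\tau_j}-U_0\|\to0$. It follows that $U_p=U_0$. Finally,
$$\sup_{n\ge0}\|V_{n_j+n}-U_n\|\le\|V_{n_j}-U_0\|\to0.$$
Infinitely many $n_j$ lie in one residue class modulo $p$, which gives the stated convergence. ∎

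Taking $V=0$ proves Theorem 1(a) for primitive channels with $d=1$. The remaining cases are in the Appendix.

## V. Examples

### A. Channels with period one

Here we prove Theorem 3(a)–(c). Suppose that every invariant partition of every optimal scheme has only one class. Then the permutation in Lemma 8 is the identity, and the proof of Theorem 1(b) works with $p=1$. Thus $T^nV-nC$ converges uniformly, and its limit solves Bellman's equation.

For uniqueness, let $h,h'\in\mathcal V$ be two solutions, regarded as constant orbits. Lemma 9 gives one optimal scheme on which $h'-h$ is maximal and another on which it is minimal. Mix their laws with equal weights. By Theorem 2, the choice between them is independent of the outputs, so the two copies in Lemma 7 choose differently with positive probability. With one class, that lemma forces $\max(h'-h)=\min(h'-h)$.

It remains to exclude partitions with two or more classes.

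*1) Linearly independent rows.* By (9), two classes would express $q_t$ as a convex combination of two disjoint sets of rows. This is impossible.

*2) The $M$-cell trapdoor channel.* The state $s\in\{0,\dots,M-1\}$ counts the ones in the box. The input and output are binary, with
$$W(1|s,x)=\frac{s+x}{M},\qquad f(s,x,y)=s+x-y.$$
This channel is primitive. Suppose that an invariant partition has at least two classes. Let $(s,x)$ and $(s',x')$ lie in the support of $\bar u_t$, with $s<s'$ in different classes. Then $s+x\le s'+x'$. Equality would give the two classes a common successor, so
$$s+x<s'+x'.\tag{11}$$

List $\Sigma_t$ in increasing order, and cut it into maximal runs of elements of one class. Inequality (11) holds whenever $s<s'$ are in different runs. Indeed, if they are in the same class, a state of another class lies between them.

The images of the runs are therefore disjoint and keep their order, and each lies in one class. So the number of runs cannot increase. By stationarity it is constant, and the runs form an invariant partition. By (9), all runs have the same mean of $s+x$. This contradicts (11).

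*3) The Ising channel.* Here the alphabets are binary, $f(s,x,y)=x$, and the output equals $s$ or $x$ with equal probabilities. The channel is primitive.

Two classes would be singletons, and so would their images. From state $s$, both inputs can produce the output $s$, and they lead to different states. Hence $\bar u_t$ uses only one input in each state. By (9), each row that it uses equals $q_t$, so $g(\bar u_t)=0$ and $C=0$. But sending every bit twice shows that $C\ge\frac12\log2$. ∎

### B. Channels with a synchronizing word

We prove Theorem 3(d). Let $w$ be the word, let $s^*$ be its final state, and put $\ell=m+|w|$. Let $V,V'$ belong to a bounded subset of $\mathcal V$.

Apply Lemma 3 with a plan $P'$ that can emit $w$, and with $\rho=|w|C$. It gives an $\epsilon>0$, depending only on the channel and the bound, such that every optimal plan of length $\ell$ ends in the belief $\delta_{s^*}$ with probability at least $\epsilon$. Using the plan that is optimal for $V'$ gives
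$$T^\ell V'-T^\ell V\le\epsilon\,(V'-V)(\delta_{s^*})+(1-\epsilon)\max(V'-V).$$
The plan that is optimal for $V$ gives the corresponding lower bound, with a minimum. Thus $T^\ell$ contracts the oscillation $\max-\min$ of $V'-V$ by the factor $1-\epsilon$. This proves uniqueness.

For an orbit $(V_n)$, the oscillation of $V_{n+1}-V_n$ now decays exponentially. Also $\min(V_{n+1}-V_n)\le0\le\max(V_{n+1}-V_n)$, since otherwise monotonicity would make the orbit unbounded. Hence $\|V_{n+1}-V_n\|$ decays exponentially. ∎

### C. Channels on which the estimator fails

We prove Theorem 4. We first show how to attach costs to a channel. Take a unifilar channel with binary output $Y'$, a cost $\kappa(s,x)$, and a terminal penalty $\psi$ with $\psi(s_1)=0$. In parallel, add an additive noise channel modulo $\ell$ that does not affect the state. Given $(s,x)$, let its noise be independent of $Y'$, with full support and entropy
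$$a+\kappa(s,x)+\mathbb E[\psi(f(s,x,Y'))]-\psi(s)-H(Y'|s,x).$$
Such noise exists if $a$, and then $\ell$, are large enough.

The entropy of all the outputs is at most $H(Y'^n)+n\log\ell$. Equality holds when the added inputs are independent and uniform and the added outputs are ignored. The terms in $\psi$ telescope. With $R=\log(2\ell)-a$, we obtain $nC_n=nR-e_n$, where
$$e_n=\min_P\Big[D(P_{Y'^n}\|\mathrm{Unif})+\sum_{t=1}^n\mathbb E\,\kappa(S_t,X_t)+\mathbb E\,\psi(S_{n+1})\Big].$$
The minimum is over plans of the original channel. In both examples we take $s_1=0$ and $\psi(s)=\mathbf 1\{s\ne0\}$.

*1) Every period occurs.* Let $\mathcal S=\mathcal X=\mathbb Z_j$ and $f(s,x,y')=x$. Let $Y'$ be a fair coin, and let $\kappa(s,x)=\mathbf 1\{x\ne s+1\}$. Moving around the cycle is free, and any deviation costs one. Hence $e_n=\mathbf 1\{j\nmid n\}$, which proves (a).

*2) Slow convergence.* Let $\mathcal S=\{0,1,*\}$, $\mathcal X=\{0,1\}$, $\kappa=0$ and $\lambda=2^{-\alpha/2}$. The channel behaves as follows.

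- In state $s\in\{0,1\}$, the output is a fair coin. The next state is $1-s$ if $x=0$, and $*$ if $x=1$.
- In state $*$, the output is $1$ with probability $\lambda$, in which case the state remains $*$. Otherwise the output is $0$ and the next state is $x$.

For even $n$, alternating between $0$ and $1$ gives $e_n=0$.

Let $n$ be odd, and let $A$ be the event that $Y'^n$ contains $k$ consecutive ones. A path that avoids $*$ through time $n$ has $S_{n+1}\ne0$. After a first visit to $*$, with conditional probability at least $\lambda^k$, the output is $1$ for $k$ steps or until the block ends. Every plan therefore satisfies
$$P(A)+P(S_{n+1}\ne0)\ge\lambda^k.$$
The variational formula for divergence gives
$$D(P_{Y'^n}\|\mathrm{Unif})\ge P(A)-\log\mathbb E_{\mathrm{Unif}}\,e^{\mathbf 1_A}\ge P(A)-2n2^{-k}.$$
With $k=\lceil2\log_2n\rceil$, we conclude that $e_n\ge\lambda n^{-\alpha}-2/n$.

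It remains to show that $e_n\to0$. Enter $*$ once, at a time uniform on $\{2,\dots,\lfloor n/2\rfloor\}$, and leave it with the parity that leads to $S_{n+1}=0$. The expected penalty is at most $\lambda^{n/2}$.

Continue the outputs to an infinite sequence. Their likelihood ratio with respect to fair coins is the average $\bar\Lambda$, over the possible entry times $t$, of
$$\Lambda_t=2(1-\lambda)(2\lambda)^{R_t},$$
where $R_t$ is the length of the run of ones starting at $t$. Under fair coins, $(\Lambda_t)$ is stationary and ergodic, has mean one, and belongs to $L^{1+\epsilon}$ for small $\epsilon>0$. By the ergodic theorem, $\bar\Lambda\to1$ in $L^{1+\epsilon}$. The divergence is at most $\epsilon^{-1}\log\mathbb E\,\bar\Lambda^{1+\epsilon}$, which tends to zero.

Thus $C=R$. The error of the estimator is $|e_{n+1}-e_n|$, and exactly one of the two indices is odd. Since $\lambda>\frac12$, part (b) follows. ∎

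## VI. Conclusions

For a connected unifilar channel with known initial state and output feedback of fixed delay, the maximum directed information is a linear term, plus a periodic term, plus a vanishing remainder. The difference estimator of Naiss and Permuter becomes consistent throughout this class once its lag is corrected. With unit delay, no correction is needed for the Ising channel or for any $M$-cell trapdoor channel.

We have not proved a rate of convergence for these two families. Theorem 4 shows that the speed observed in [6] must come from properties of the particular channel. Non-unifilar channels, and feedback that is a function of the output, are not covered by our argument.

## Appendix: General Case of Periodic Graphs and Delayed Feedback

We complete the proof of Theorem 1(a).

First let $d=1$, and let the state graph be strongly connected with period $\nu$. Let $\mathcal S_0$ be its smallest cyclic class, so that $\nu|\mathcal S_0|\le|\mathcal S|$. Form a block channel with state set $\mathcal S_0$, whose inputs are feedback code trees of depth $\nu$ and whose outputs are words in $\mathcal Y^\nu$. It is unifilar and primitive.

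Given the initial state, every plan of length $\nu$ is a mixture of code trees. The noise entropy of a tree is $\sum_t\mathbb E\,c(S_t,X_t)$. Hence the operator of the block channel is $T^\nu$, restricted to beliefs on $\mathcal S_0$, and its capacity is $\nu C$.

Fix any cyclic class, and let $i<\nu$ be the number of steps from it to $\mathcal S_0$. Write $n=i+k\nu+j$ with $0\le j<\nu$, so that
$$T^n0=T^i(T^\nu)^k(T^j0).$$
Apply Theorem 1(b) to the block channel, with the restriction of $T^j0$ as terminal function. Since $T^i$ is nonexpansive, $T^n0-nC$ converges uniformly on beliefs supported in the fixed class, along residue classes modulo
$$\nu\cdot\mathrm{lcm}(1,\dots,|\mathcal S_0|)=\mathrm{lcm}(\nu,2\nu,\dots,|\mathcal S_0|\nu).$$
This number divides $\mathrm{lcm}(1,\dots,|\mathcal S|)$.

Now let $d>1$. We use the reduction of Huleihel, Sabag, Permuter and Kostina [5]. At time $t$, take $(S_t,X_t,\dots,X_{t+d-2})$ as the state, $X_{t+d-1}$ as the input, and $Y_t$ as the output. This is a unifilar channel with unit delay and $N=|\mathcal S||\mathcal X|^{d-1}$ states.

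From any new state, we can use up the stored inputs, follow any path of the original graph, and arrive with any prescribed stored inputs. The new channel is therefore connected, and states with the same first component lie in one cyclic class. If $\tilde T$ is its operator, then
$$nC_n=\max_r\ \tilde T^n0(\delta_{s_1}\times r),$$
where $r$ ranges over PMFs of the first $d-1$ inputs. The uniform convergence just proved passes to this maximum, and Theorem 1(a) follows. ∎
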